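# RLS-GP With AND, OR and Subtree Deletion Needs Quasi-Polynomial Time to Evolve Conjunctions of Logarithmic Length from Polynomial Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Doerr, Lissovoi and Oliveto recently proved that the simple GP system RLS-GP, using AND, OR and subtree deletion, approximates the conjunction of all $n$ variables to any polynomially small error in $O(\log n)$ iterations with high probability. In this paper we prove two limits on this result. First we consider exact evolution with negated literals and the complete truth table, with a polynomial tree size limit $\ell\ge n$ or no limit. We show that $2^n/\mathrm{poly}(n)$ iterations are needed with probability $1-O(\log^2(n)/n)$, so the expected runtime is exponential, as those authors conjectured. Our main result concerns conjunctions and disjunctions of $m$ of the $n$ variables, where $3\le m\le\mathrm{polylog}(n)$. If a polynomial training set is sampled uniformly in each iteration and $\ell\ge n$, then RLS-GP needs $n^{(1-o(1))(m-1)}$ expected iterations just to outperform a constant function, with or without negated literals. Hence error $n^{-c}$ costs $n^{(c-o(1))\log_2 n}$ expected iterations for some conjunctions. This exponent is tight when restarts are allowed.

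## 1 Introduction

Genetic Programming (GP) searches for programs by varying syntax trees and keeping those that make fewer mistakes on training inputs (Koza, 1992). Its runtime analysis began with single-individual systems and fitness functions that depend only on tree structure (Durrett et al., 2011; Doerr et al., 2020). Mambrini and Oliveto (2016) and Lissovoi and Oliveto (2019) then showed that RLS-GP evolves Boolean conjunctions efficiently when AND is the only function. With the complete truth table, irrelevant variables do no harm in that setting, whereas negated literals make the algorithm inefficient. Dang et al. (2026) have since proved polynomial bounds for Cartesian GP with the same minimal function set.

The closest work to ours is that of Doerr, Lissovoi and Oliveto (2023), who gave RLS-GP both AND and OR and allowed it to delete whole subtrees. With a polynomial sample of inputs in each iteration, their system reaches any polynomially small error on the conjunction or disjunction of all $n$ variables within $O(\log n)$ iterations, with probability $1-O(\log^2(n)/n)$. This holds even with negated literals, which make the instruction set functionally complete. They conjectured that negated literals make *exact* evolution exponentially slow, and they asked for an extension of their analysis to targets that use only some of the variables.

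We first prove the exponential lower bound, for polynomial size limits and for no limit. It holds in expectation and with probability $1-O(\log^2(n)/n)$. The conjecture was also phrased in terms of overwhelming probability, and we do not obtain so small a failure probability.

We then show that the positive result does not extend to targets of arbitrary length. For a conjunction of $m$ variables, with $3\le m\le\mathrm{polylog}(n)$, polynomial samples and size limit at least $n$, the probability of beating the constant 0 within $t$ iterations is at most $t\cdot n^{-(1-o(1))(m-1)}$. Ten relevant variables already require $n^{9-o(1)}$ expected iterations. Consequently, no error $\varepsilon=o(1)$ can be reached in polynomial time on all conjunctions. For polynomially small $\varepsilon$, the worst-case time with the best restart period is $n^{(1+o(1))\log_2(1/\varepsilon)}$, which is essentially the cost of guessing the relevant variables.

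The difficulty lies in the algorithm. Valiant (2009) showed that the same targets can be evolved under the uniform distribution in time polynomial in $n$ and $1/\varepsilon$, using conjunctions of logarithmic length as hypotheses. RLS-GP instead adds irrelevant literals until the sample no longer reveals which leaves matter. It therefore loses relevant variables far faster than it finds them.

The main technical step is to show that the tree cannot retain these variables by growing. Doerr, Lissovoi and Oliveto note that the large jumps caused by subtree deletion obstruct the earlier negative drift arguments. We combine a potential that depends on the shape of the tree with a structural lemma: in a large AND/OR tree, either deleting OR branches removes many leaves, or almost all nodes soon become irrelevant on the sample.

## 2 Preliminaries

We study the algorithm of Doerr, Lissovoi and Oliveto (2023). Programs are binary trees with internal nodes from $\{\mathrm{AND},\mathrm{OR}\}$. The terminal set $L$ is either $L^+=\{x_1,\dots,x_n\}$ or $L^\pm=L^+\cup\{\bar x_1,\dots,\bar x_n\}$.

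RLS-GP starts from the empty tree $X_0$ and replaces it by a random literal. In each later iteration it draws $l\in L$ uniformly and applies one of the following operations, each with probability $1/3$.

- **Insertion.** A uniformly chosen node $v$ is replaced by a new node with children $v$ and $l$. The new node is AND or OR with equal probability.
- **Deletion.** A uniformly chosen node is removed with its subtree, and its sibling replaces its parent. We adopt the convention that choosing the root changes nothing.
- **Substitution.** A uniformly chosen leaf is replaced by $l$.

The offspring is accepted if it has at most $\ell$ leaves and makes no more mistakes than its parent. Both trees are evaluated either on the complete truth table, or on the same $s$ inputs, drawn independently and uniformly in each iteration. We write $X_t$ for the tree after $t$ iterations.

The *error* of a tree is the fraction of all inputs on which it differs from the target. Our targets are $\mathrm{AND}_m=x_1\wedge\dots\wedge x_m$ and $\mathrm{OR}_m=x_1\vee\dots\vee x_m$. Exchanging the two functions and complementing all inputs maps runs on one target to runs on the other. We therefore give proofs only for conjunctions.

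Let $S(X)$ be the set of inputs on which $X$ is true. Write $\mu(A)=|A|/2^n$ and $\mu(X)=\mu(S(X))$. An *OR-child* is a child of an OR node, and an *AND-child* is defined likewise. Deleting an OR-child acts like replacing it by 0, and deleting an AND-child acts like replacing it by 1. The output is monotone in the value of every node. Hence AND-insertions and deletions of OR-children can only remove inputs from $S$, while all other insertions and deletions can only add inputs.

We use the additive drift theorem (He and Yao, 2001): if a non-negative process starts at $z$ and decreases in expectation by at least $\delta$ in every step before a stopping time, then that time has expectation at most $z/\delta$. Throughout, $n$ is sufficiently large and $\lg=\log_2$.

## 3 Complete truth table

In this section we show that negated literals prevent efficient exact evolution.

**Theorem 1.** *Consider RLS-GP on $\mathrm{AND}_n$ or $\mathrm{OR}_n$ with $L=L^\pm$ and the complete truth table, where $n\le\ell\le\mathrm{poly}(n)$ or $\ell=\infty$. With probability $1-O(\log^2(n)/n)$, the time $T$ to reach error 0 is at least $2^n/\mathrm{poly}(n)$. For polynomial $\ell$ we also have $E[T]\le(12e)^n\,\mathrm{poly}(n)$, and so $E[T]=2^{\Theta(n)}$.*

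We will show that the run soon coincides with a process that ignores the target. A symmetry argument, of the kind used for needle-in-a-haystack problems (Droste et al., 2006), then applies.

*Proof.* Let $\mathbf 1$ be the all-true input. A tree makes $|S|-1$ mistakes if $\mathbf 1\in S$, and $|S|+1$ otherwise. Put $t_0=\lceil b\lg n\rceil$ and $t_1=14t_0$, where $b$ is a large constant.

*The first iterations.* With probability $1-O(\log^2(n)/n)$, the variables drawn in the first $t_1$ iterations are distinct. Under this condition, all AND-insertions in this period are accepted, and all OR-insertions and non-root deletions are rejected. So $X_t$ is a conjunction of $k_t=1+\mathrm{Bin}(t-1,1/6)$ literals.

Let $j_t$ count its negated literals. This number rises with probability at least $1/12$, and falls by one with probability at most $j_t/(6k_t)$. Distinguishing whether $j_t\le k_t/8$ gives
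$$E[2^{-j_{t+1}}]\le\tfrac{47}{48}E[2^{-j_t}]+2E[2^{-k_t/8}].$$
The last term decays exponentially in $t$, and hence so does $\Pr[j_t=0]$. Together with a Chernoff bound, this shows that with probability $1-O(\log^2(n)/n)$,
$$\mathbf 1\notin S(X_t)\text{ for all }t_0\le t\le t_1,\qquad |S(X_{t_1})|\le2^{n-2t_0}.\tag{1}$$
We now drop the conditioning.

*A blind process.* Let $Y_{t_0}=X_{t_0}$. The process $Y$ mutates like RLS-GP and obeys the size limit, but accepts exactly when $|S|$ does not increase. The two processes use the same mutations while they agree. Let $S$ and $S'$ belong to the parent and offspring of $Y$ in iteration $t$. Define $U_t=S'\setminus S$ if $|S'|\le|S|+2$, and $U_t=\emptyset$ otherwise. Call iteration $t$ a *hit* if $\mathbf 1\in U_t$.

If the common parent is false on $\mathbf 1$ and there is no hit, both processes make the same decision and remain false on $\mathbf 1$. Under (1) there is no hit up to time $t_1$, since RLS-GP would accept the offspring of the first hit. Thus (1) implies the event $\mathcal E=\{|S(Y_{t_1})|\le2^{n-2t_0}\}$, and the optimum can then be reached only at or after a hit.

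Given $X_{t_0}$, negating any set of variables absent from it preserves both the law of $Y$ (including its offspring) and the event $\mathcal E$. These symmetries map $\mathbf 1$ to at least $2^{n-t_0}$ inputs. Hence
$$\Pr[\mathcal E\text{ and }\mathbf 1\in U_t]\le2^{t_0-n}\,E\big[|U_t|\cdot 1_{\mathcal E}\big].\tag{2}$$

*Counting hits.* We claim that, for some $\kappa\le\mathrm{poly}(n)$ independent of $b$ and all $\tau$,
$$\sum_{t_1<t\le\tau}E\big[|U_t|\,\big|\,Y_{t_1}\big]\le3\tau+\kappa|S(Y_{t_1})|.\tag{3}$$
We always have $|U_t|\le|S\setminus S'|+2$. For insertions and deletions the two sets are nested, so $|U_t|\le2$.

Let $\ell=\infty$. If substituting $l$ at a leaf yields $S'$, then AND-inserting $l$ at that leaf yields $S\cap S'$. This insertion is always accepted by $Y$, and is at least a quarter as likely as the substitution. So $E[|U_t|]$ is at most 2 plus four times the expected decrease of $|S|$. Summing gives (3) with $\kappa=4$.

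Let $\ell$ be finite. Put $y_t=|S(Y_t)|$ if this is at least 2, and $y_t=0$ otherwise. Then $y_t$ never increases and $|U_{t+1}|\le y_t+3$. A tree with $\ell\ge n$ leaves and $|S|\ge2$ either has an OR node or is a conjunction with a repeated literal. In both cases $Y$ accepts some deletion. Once there is room, an AND-insertion at the root halves $|S|$ in expectation. Thus $E[y_{t+2}\mid Y_t]\le(1-\Omega(\ell^{-2}))y_t$, which gives (3) with $\kappa=O(\ell^2)$.

Combining (1)–(3) with $\tau=2^{n-2t_0}$ yields
$$\Pr[T\le\tau]\le O(\log^2(n)/n)+(3+\kappa)2^{-t_0}.$$
For large $b$ this proves the lower bound.

*The upper bound.* From a non-optimal tree, RLS-GP accepts any offspring within the size limit that computes the constant 0. It also accepts any with $S'\subseteq S$ and an unchanged value on $\mathbf 1$.

So a tree with at least three leaves can lose a leaf within two iterations. If it has an OR node, delete a child whose removal preserves that node's value on $\mathbf 1$. Otherwise, replace one leaf by the complement of a second and delete a third.

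After at most four iterations there is room to AND-insert $x_1$ and then $\bar x_1$ at the root. Deleting the old tree leaves $x_1\wedge\bar x_1$. These steps have probability at least $1/\mathrm{poly}(n)$. With probability $(n-2)!/(12n)^{n-2}$, the next iterations AND-insert $x_2,\dots,x_{n-1}$ in some order. Substituting $x_n$ for $\bar x_1$ then gives the target. Hence every period of $n+6$ iterations succeeds with probability at least $(12e)^{-n}/\mathrm{poly}(n)$. ∎

## 4 Polynomially sized training sets

We now turn to approximation from sampled training sets. The result also covers samples of quasi-polynomial size.

**Theorem 2.** *Fix a constant $c\ge1$. Let $3\le m\le\ln^c n$, $1\le s\le\exp(\ln^c n)$ and $n\le\ell\le\infty$. Consider RLS-GP on $\mathrm{AND}_m$ or $\mathrm{OR}_m$ with $L\in\{L^+,L^\pm\}$ and $s$ newly sampled inputs per iteration. The probability that any tree generated in the first $t$ iterations has error below $2^{-m}$ is at most*
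$$t\left(\frac{e^{O((\ln\ln n)^2)}}{n}\right)^{m-1},$$
*where the implied constant depends only on $c$.*

A constant function has error exactly $2^{-m}$. Since the theorem includes rejected offspring, it holds for every termination rule.

To prove it, we will first show that the tree stays small until it holds almost all relevant variables. We will then show that small trees lose relevant variables quickly. Put
$$M=\lceil\ln^{c+2}n\rceil,\qquad K=M^C,$$
where $C$ is a sufficiently large absolute constant. Trees with $O(K)$ leaves are unaffected by the size limit.

The variables $x_1,\dots,x_m$ are *relevant*. A tree is *uninformed* if it contains at most $m-2$ distinct relevant variables, and *informed* otherwise. A literal is *fresh* if its variable is neither relevant nor in the current tree.

**Lemma 1.** *Let $X'$ arise from an uninformed tree $X$ by a deletion or by a mutation with a fresh literal, within the size limit. Let $A=S(X')\setminus S(X)$ and $B=S(X)\setminus S(X')$. The probability $p$ that $X'$ is accepted satisfies*
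$$1-s\mu(A\cup B)\le p\le\exp\big(-s\mu(A)/8+s\mu(B)\big).$$
*If $A=\emptyset$, then $p\ge1/2$.*

*Proof.* The offspring is accepted if the sample avoids $A\cup B$, which gives the lower bound.

Two relevant variables occur in neither tree, so the target is true on at most a quarter of $A$ and a quarter of $B$. On one random input, let $\xi\in\{-1,0,1\}$ be the number of mistakes of $X'$ minus that of $X$. Then
$$E[3^{-\xi/2}]\le1-(1-\sqrt3/2)\mu(A)+(\sqrt3-1)\mu(B).$$
Markov's inequality for the product over the $s$ inputs gives the upper bound.

Finally, let $A=\emptyset$ and suppose that $i$ sampled inputs lie in $B$. Rejection requires the target to be true on more than $i/2$ of them, while the expected number is at most $i/4$. Markov's inequality gives $p\ge1/2$. ∎

Let $|v|$ be the number of leaves in the subtree of $v$, and let $J=3600$. Call $v$ *heavy* if $|v|\ge J$, and *light* otherwise. For a tree with $k$ leaves, define
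$$\Phi(X)=k+\frac1{18}\sum_{v\text{ internal}}\min\{|v|,J\}.$$
Then $k\le\Phi\le201k$. Substitutions preserve $\Phi$. An insertion raises it by at most 401, since a node has fewer than $J$ light ancestors. Deleting a non-root node $v$ lowers it by at least $|v|$, and by at least $|v|+200$ if the parent of $v$ is heavy.

Let $r_v(X)$ be the probability that the deletion of $v$ is rejected.

**Lemma 2.** *Let $X$ be uninformed with $k$ leaves, $J\le k\le K$. Perform one iteration with a fresh literal, and let $\delta$ be the larger of $-3800$ and the change in $\Phi$. Then*
$$E[\delta]\le-\frac1{12}+\frac{3800}{3k}\sum_vr_v(X).$$

*Proof.* Each node is chosen for insertion, and for deletion, with probability $1/(3(2k-1))$. We sum the expected values of $\delta$ over these choices.

Let $H$ be the number of heavy nodes. There are $2k-(H+1)$ light nodes, and $H+1$ of them have a heavy parent. Every internal node has at least two leaves, so
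$$\sigma:=\sum_{v\text{ light}}|v|\ge3k-2(H+1).$$

An insertion at a light node $v$ adds at most $1+(|v|+1)/18$, plus $1/18$ for each light proper ancestor. A node $u$ has $2|u|-2$ proper descendants. So these insertions contribute at most $2k-(H+1)+\sigma/6$ in total. Deletions of light nodes contribute at most $-\sigma-200(H+1)+3800\sum_vr_v$.

An accepted insertion at a heavy node $v$ adds 201. Suppose that $v$ is not the root. If $r_v\le1/2$, its two operations together contribute at most $201-J/2<0$.

If $r_v>1/2$, Lemma 1 shows that $v$ is an AND-child whose deletion adds a set $A$ with $s\mu(A)>1/2$. An OR-insertion of a fresh literal at $v$ adds half of $A$, so it is accepted with probability at most $e^{-1/32}<0.98$. Hence $v$ contributes at most $0.99\cdot201<199$. Including the root, heavy nodes contribute at most $199(H+1)$.

The total is at most
$$2k-2(H+1)-\tfrac56\sigma+3800\sum_vr_v\le-\frac k2+3800\sum_vr_v.$$
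Dividing by $3(2k-1)\in[3k,6k]$ proves the claim. ∎

We next identify places where an insertion makes a node easier to delete. The node $v$ and its ancestors are *sites* of $v$, with an empty *route*. Now let $z$ be neither an ancestor nor a descendant of $v$, and let $y$ be their lowest common ancestor. The route of $z$ consists of $z$ and its ancestors strictly below $y$. We call $z$ a site of $v$ if every node on this route is an AND-child. The *distance* of a site is the number of nodes on its route.

A *guard* of $v$ is a leaf other than $v$ that is a site of $v$. When a guard is false, the output does not depend on the value of $v$. An AND-insertion at a site of distance $d$ creates a guard of distance $d+1$.

The next lemma shows that almost all nodes have many nearby sites, unless the quantity
$$G(X)=\sum_{v\text{ OR-child}}\min\{|v|,K/M\}$$
is large. Put $\eta=10^{-6}$.

**Lemma 3.** *Let $X$ have $k$ leaves, where $K/1000\le k\le K$, and let $G(X)\le20000k$. There is an integer $1\le\Delta\le\sqrt K$ such that all but $\eta k$ nodes have at least $N=M^4\Delta$ sites of distance at most $\Delta$.*

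*Proof.* By the pigeonhole principle, there is an integer $0\le i<6/\eta$ such that at most $\eta k/3$ nodes have depth in $(M^{4i},M^{4i+4}]$. Let $\Delta=M^{4i}$. Nodes of depth above $N$ have enough sites among their ancestors.

Call a node *poor* if it has depth at most $\Delta$ and fewer than $N$ sites of distance at most $\Delta$. A site of a node is also a site of its children, at the same distance. So ancestors of poor nodes are poor.

Cut the edges from all OR nodes to their children, and call the resulting components *blocks*. If $v$ is a deepest poor node of a block, every poor node of that block is a site of $v$ of distance at most $\Delta$. Thus each block has fewer than $N$ poor nodes. It also has fewer than $2N$ child blocks containing poor nodes, because each such block hangs from a poor node.

Call an OR-child $v$ *small* if $|v|\le K/M$, and *large* otherwise. By the bound on $G$, at most $20000M$ are large. The subtrees of the small ones contain at most $40000k$ nodes, counted with multiplicity. So at most $\eta k/3$ nodes lie in more than $d=120000/\eta$ of these subtrees.

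Every other node lies at most $d$ blocks below either the root block or a block whose top is a large OR-child. The number of poor nodes of this kind is therefore at most
$$(20000M+1)\,N\sum_{j=0}^d(2N)^j\le(20000M+1)(2N)^{d+1}.$$
Since $N\le M^{24/\eta}$, this is at most $\eta k/3$ for large $C$. Also $\Delta\le\sqrt K$ for large $C$. Adding the three exceptional sets proves the lemma. ∎

We combine the last two lemmas into an exponential moment bound, in the manner of Hajek (1982). The number of iterations considered depends on the tree.

**Lemma 4.** *Let $\lambda=M/K$, and let $X$ be uninformed with $K/4\le\Phi(X)\le K/2$. There is an integer $1\le w\le K/M^2$ such that the tree $X'$ reached from $X$ after $w$ iterations satisfies*
$$E\big[e^{\lambda(\Phi(X')-\Phi(X))}\big]\le1.$$

*Proof.* The number $k$ of leaves lies in $[K/804,K/2]$.

Suppose first that $G(X)>20000k$, and take $w=1$. By Lemma 1, each OR-child $v$ is deleted with probability at least $1/(12k)$. The exponential is then at most $1-\lambda\min\{|v|,K/M\}/2$. For every other outcome it is at most $1+802\lambda$. So its expectation is at most $1+802\lambda-\lambda G(X)/(24k)\le1$.

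Otherwise, take $\Delta$ and $N$ from Lemma 3 and let $w=\lfloor k/(M^2\Delta)\rfloor$. Count time from $X_0=X$. We first analyse the process in which every literal is drawn uniformly from the fresh ones. Its trees are uninformed and have at most $k+w\le2k$ leaves. Let $\zeta$ be the first time with fewer than $k/2$ leaves, or $w$ if that is earlier.

*Most nodes become deletable.* Fix a node $v$ of $X$ together with $N$ of its sites of distance at most $\Delta$. We follow these sites until time $\zeta$ or the removal of $v$. A site is *touched* when a mutation selects it, one of its children, or a node on its route. An untouched site remains a site, and its route can only get shorter.

A site of distance at most $\Delta+1$ is touched with probability $O(w\Delta/k)=O(M^{-2})$. By Markov's inequality, at least $N/2$ of the chosen sites stay untouched with probability $1-O(M^{-2})$.

While $N/2$ are untouched, each iteration creates a guard of distance at most $\Delta+1$ with probability $\Omega(N/k)$, by Lemma 1. The expected number of such iterations before $M$ guards have been created is $O(Mk/N)=O(w/M)$. The probability that one of these first $M$ guards is touched is $O(1/M)$.

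Untouched guards carry distinct variables, since their literals were fresh. While $M$ of them are present, Lemma 1 gives $r_v\le s2^{-M}=o(1)$. Setting $r_v=0$ after $v$ is removed, we obtain $E[\sum_{t<\zeta}r_v(X_t)]=o(w)$, uniformly in $v$.

At most $\eta k$ nodes of $X$ lack the required sites, and at most $2w=o(k)$ new nodes are created. Therefore
$$E\Big[\sum_{t<\zeta}\sum_vr_v(X_t)\Big]\le2\eta kw.$$

*The exponential moment.* Let $\delta_t$ be the truncated increment of Lemma 2 in the step from $X_t$, and put $Z=\sum_{t<\zeta}\delta_t-(w-\zeta)$. Then $|Z|\le3800w$, and Lemma 2 gives
$$E[Z]\le-\frac w{12}+\frac{3800}{3k/2}\cdot2\eta kw\le-\frac w{20}.$$

Moreover, $\Phi(X_w)-\Phi(X)\le Z$. This is immediate if $\zeta=w$. Otherwise more than $k/2$ leaves were deleted, so the change is at most $-k/2+401w\le-3800w$.

Since $\lambda w\le1/M$, we have $E[e^{\lambda Z}]\le1-\lambda w/20+O(\lambda^2w^2)$. Finally, the true process can be coupled to agree with this one except with probability $O(wK/n)=o(\lambda w)$. In that exceptional case the exponential is at most $e^{401\lambda w}\le2$. The claim follows. ∎

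**Lemma 5.** *With probability at least $1-te^{-M/5}$, there is no $i\le t$ such that $X_i$ has more than $K$ leaves and all earlier trees are uninformed.*

*Proof.* Whenever $\Phi$ rises from below $K/4$ to at least $K/4$, start a sequence of observations spaced by the periods of Lemma 4. End it when the observed tree is informed or has $\Phi\notin[K/4,K/2]$. The observed values of $e^{\lambda\Phi}$ form a non-negative supermartingale. So the sequence ends above $K/2$ with probability at most $e^{-\lambda(K/4-401)}\le e^{-M/5}$.

If a time $i$ as in the statement exists, consider the last sequence started before it. Before time $i$, this sequence observes neither an informed tree nor a value below $K/4$. A period raises $\Phi$ by at most $401K/M^2<K/2$, so the sequence must end above $K/2$. A union bound over starting times completes the proof. ∎

We now show that small trees lose their relevant variables. Call a tree *regular* if it is uninformed and has at most $K$ leaves. Let $D(X)$ be the number of leaves minus the number of distinct variables. A *simple contradiction* is a tree with $D=1$ in which the two leaves sharing a variable are complementary and have only AND ancestors. A tree is *quiet* if it is a simple contradiction, or if $D=0$ and $s\mu(X)\le K^2$.

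**Lemma 6.** *From any non-empty regular tree, the expected time until the tree is quiet or irregular is $O(K^2)$.*

*Proof.* We use the potential $\Psi=\ln(K^2+s\mu(X))+4D(X)$, which is non-negative and $O(K)$. A literal that is not fresh is drawn with probability $O(K/n)$, and so contributes $O(K^2/n)$ to the expected increase. The remaining mutations do not increase $D$, and are of the following kinds.

- Mutations that only remove inputs from $S$ do not increase $\Psi$. Neither do substitutions at a leaf whose variable occurs once, as they preserve $\mu$.
- A mutation that only adds inputs, and raises $s\mu$ by $x$, is accepted with probability at most $e^{-x/8}$. It contributes at most $xe^{-x/8}/K^2$.
- A substitution at a leaf with a repeated variable lowers $D$ by one. It can increase $\Psi$ only if $\mu(X')>32\mu(X)$. With $x=s\mu(X')$, Lemma 1 then bounds its contribution by $xe^{-x/12}/K^2$.

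So the expected increase is $O(K^{-2})$.

Now suppose that $X$ is not quiet. If $D=0$, an AND-insertion of a fresh literal at the root halves $\mu$ and lowers $\Psi$ by at least $\ln(4/3)$.

If $D\ge1$, some deletion lowers $D$ without adding inputs to $S$. Indeed, if a leaf with a repeated variable has an OR ancestor, delete the child of that ancestor containing it. Otherwise all such leaves have only AND ancestors, and they include either two equal literals or two complementary pairs. Deleting one of those leaves preserves the function.

By Lemma 1, $\Psi$ thus falls by a constant with probability $\Omega(1/K)$. The additive drift theorem gives the claim. ∎

Call a tree *blank* if it contains no relevant variable. Call it *locked* if it is a simple contradiction whose repeated variable is its only relevant variable. Locked trees occur only for $L=L^\pm$.

**Lemma 7.** *From any regular tree, the expected time until the tree is blank, locked or irregular is at most $W=K^{O(\log K)}$.*

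*Proof.* Consider a quiet regular tree that is neither blank nor locked. If it is a simple contradiction, it has a relevant leaf outside its complementary pair. Replacing that leaf by a fresh literal is always accepted.

If instead $D=0$, then $j=\lceil\lg(4K^2)\rceil$ AND-insertions of fresh literals at the root give $s\mu\le1/4$. Replacing a relevant leaf by a fresh literal then preserves $\mu$, and is accepted with probability at least $1-2s\mu\ge1/2$.

Each of these steps has probability $\Omega(1/K)$ while the tree is regular. So with probability at least $\rho=K^{-O(\log K)}$, within $j+1$ iterations a fresh literal displaces a relevant variable or the tree becomes irregular.

Divide the run into rounds. Each round waits for a quiet tree and then lasts $j+1$ further iterations. Stop as soon as the tree is blank, locked or irregular. By Lemma 6, a round has expected length $O(K^2)$, whatever the past. It therefore contains $O(K^2m/n)\le\rho/2$ draws of relevant variables in expectation.

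The number of distinct relevant variables, set to 0 upon stopping, thus falls by at least $\rho/2$ per round in expectation. There are at most $2m/\rho$ rounds in expectation, and hence $O(mK^2/\rho)$ iterations. ∎

These lemmas yield the main theorem.

*Proof of Theorem 2.* Stop the run at the first irregular tree. Split it into *excursions* at the times when the tree is blank or locked, including time 0. Put
$$q=(W+1)m/n=e^{O((\ln\ln n)^2)}/n.$$

At any point of an excursion, its expected remaining length is at most $W+1$, by Lemma 7. Each iteration draws a relevant variable with probability $m/n$, so a further such draw occurs in the excursion with probability at most $q$. By the strong Markov property, an excursion contains at least $i$ relevant draws with probability at most $q^i$.

Hence an excursion from a blank tree ends in an informed tree with probability at most $q^{m-1}$, and in a locked tree with probability at most $q^2$. An excursion from a locked tree ends in an informed tree with probability at most $q^{m-2}$.

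A locked tree becomes blank if we AND-insert a fresh literal at the root, do the same with its complement, and replace both relevant leaves by fresh literals. All these trees compute 0, so all four steps are accepted. Thus a locked tree becomes blank or irregular within four iterations with probability $\Omega(1/(nK^4))$. In expectation, $O(nK^4)$ excursions therefore start from locked trees before the next blank or irregular tree.

At most $t$ excursions start from blank trees in the first $t$ iterations. Using Lemma 5 for the case in which the first irregular tree is uninformed, the probability of reaching an informed tree by time $t$ is at most
$$t\left(e^{-M/5}+q^{m-1}+q^2\cdot O(nK^4)\cdot q^{m-2}\right).$$
This has the claimed form, since $e^{-M/5}\le n^{-m}$ and $qnK^4=e^{O((\ln\ln n)^2)}$.

If no informed tree is reached, every generated tree $X$ omits a relevant variable. The target is then true on at most half of $S(X)$. So the error of $X$ is
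$$2^{-m}+\mu(X)-2\mu\big(S(X)\cap S(\mathrm{AND}_m)\big)\ge2^{-m}.\qquad∎$$

The bound in Theorem 2 is linear in $t$, so it also applies to repeated runs. For these it determines the worst-case cost of a given accuracy.

**Theorem 3.** *Let $c$, $s$, $\ell$ and $L$ be as in Theorem 2, and let $\varepsilon=o(1)$ with $\lg(1/\varepsilon)\le\ln^c n$. Let $T_{m,\tau}$ be the number of iterations until RLS-GP on $\mathrm{AND}_m$, restarted every $\tau$ iterations, generates a tree with error at most $\varepsilon$. Then*
$$\min_{1\le\tau\le\infty}\ \max_{1\le m\le n}E[T_{m,\tau}]=n^{(1+o(1))\lg(1/\varepsilon)}.$$
*The same holds for $\mathrm{OR}_m$.*

*Proof.* For the lower bound, take $m=\lceil\lg(1/\varepsilon)\rceil-1$, so that $2^{-m}>\varepsilon$. Theorem 2 and a union bound over the runs give
$$\Pr[T_{m,\tau}\le t]\le t\cdot n^{-(1-o(1))\lg(1/\varepsilon)}$$
for all $t$ and $\tau$.

For the upper bound, take $\tau=\lceil\lg(1/\varepsilon)\rceil$ and $j=\min\{m,\tau\}$. With probability at least $(12n)^{-j}$, a run starts with $x_1$ and then AND-inserts $x_2,\dots,x_j$. These insertions only remove inputs on which the target is false, so they are accepted. The resulting error is $2^{-j}-2^{-m}\le\varepsilon$. Hence $E[T_{m,\tau}]\le\tau(12n)^\tau$. ∎

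## 5 Conclusion

We analysed how far the guarantees for RLS-GP with AND, OR and subtree deletion can be extended. With negated literals and the complete truth table, exact evolution of $\mathrm{AND}_n$ takes exponential time, for polynomial size limits and for no limit. With resampled polynomial training sets and a size limit of at least $n$, the fast approximation of $\mathrm{AND}_n$ relies on that target being nearly constant. On conjunctions of logarithmic length, the system needs quasi-polynomial time to improve on a constant function.

Our results are asymptotic, and we have not optimised the large constant $C$. The matching upper bound in Theorem 3 uses restarts, and it remains open for a single run. It also remains open whether the failure probability in Theorem 1 is super-polynomially small. Finally, our lower bounds do not cover logarithmic size limits, which Valiant's algorithm suggests as a remedy.
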